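# The Exact Sample Complexity of Sequential Certification in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a radius by randomized smoothing means deciding whether a Bernoulli mean $q$ exceeds a known threshold $p$. For a fixed sample size, the randomized Clopper–Pearson interval does this optimally. For sequential sampling, Voráček (2024) gave procedures with the optimal rate, and Farrell (1964) found the leading term of the cost. We construct the sequential counterpart of the Clopper–Pearson interval. We then characterize the attainable curves of expected sample size by a Kraft-type inequality. Finally, we prove that there is a fastest procedure as $q\to p$. With error levels $\alpha,\beta>0$ and $\ell=\log\log(1/|q-p|)$, it uses on average at most
$$\frac{1-\alpha-\beta}{\mathrm{KL}(q\|p)}\Big(\ell+\frac52\log\ell+\log\big(2\sqrt{e/\pi}\big)+o(1)\Big)$$
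samples, and no procedure has a smaller constant term on both sides of $p$. One confidence sequence attains this bound at every threshold.

## 1 Introduction

**Certification:** A smoothed classifier returns the class that a base classifier predicts most often under noise. Its certified radius is an increasing function of the probability of that class (Cohen et al., 2019). This probability has to be estimated, and each sample costs a forward pass.

**Fixed and sequential sampling:** Voráček (2024) asked how many of these forward passes are necessary. For a fixed sample size he gave an exact answer: the randomized Clopper–Pearson bound is uniformly most accurate. He also argued that one should fix the error levels and sample until a decision is reached. For this task he proposed confidence sequences, with guarantees that hold up to a constant factor.

**Obstacles to an exact answer:** A sequential procedure must divide its error budget among the possible margins $|q-p|$. Being faster at one margin costs time at another, so the answer has to be a set of curves. For small margins it is not even clear that an optimum exists. The usual constructions spend the budget along a convergent series, and there is no slowest convergent series. We deal with both obstacles.

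**Contributions:**

- We construct a Clopper–Pearson confidence sequence for every schedule of errors. It has exact coverage at every mean, and its one-sided version is uniformly most accurate at all times (Proposition 2.3).
- We determine which curves $q\mapsto \mathrm{KL}(q\|p)\,\mathbb E_q\tau$ are attainable on $q>p$, up to a universal *additive* constant and the factor $1-\alpha-\beta$. The result is non-asymptotic and assumes no regularity (Theorem 2.5).
- Our main result gives the optimal value of this curve up to $o(1)$ as $q\to p$, and a schedule that attains it (Theorem 2.7). It holds in every one-parameter exponential family.

**Notation:** Under $\mathbb P_q$ the samples $X_1,X_2,\dots$ are independent Bernoulli variables with mean $q$, and $H_t=X_1+\dots+X_t$. Stopping times $\tau\in\{1,2,\dots,\infty\}$ may use independent randomness. Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and
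$$\Delta=|q-p|,\quad \ell=\log\log(1/\Delta),\quad D=D(q)=\mathrm{KL}(q\|p),\quad v=p(1-p),\quad \gamma=1-\alpha-\beta .$$

### 1.1 Paper organization

Section 2 states the task. Subsection 2.1 constructs the confidence sequence, Subsection 2.2 describes the attainable costs, and Subsection 2.3 finds the fastest procedure. The proofs are in the appendices.

## 2 Randomized Smoothing

Let $q$ be the probability of the predicted class under Gaussian noise with standard deviation $\sigma$. The standard certificate for radius $r$ applies when $q>p:=\Phi(r/\sigma)$. Other noise distributions only change the threshold. Thus $p\ge1/2$ in applications, and large radii correspond to $p$ near $1$.

**Definition 2.1 (Procedure).** Let $p\in(0,1)$, $\alpha,\beta\ge0$ and $0<\alpha+\beta<1$. An *$(\alpha,\beta)$-procedure* samples until a stopping time $\tau$. If it halts, it declares "above" or "below". We require $\mathbb P_q(\text{above})\le\alpha$ for all $q<p$ and $\mathbb P_q(\text{below})\le\beta$ for all $q>p$.

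This is the sequential decision task of Voráček (2024). Probabilities of events that depend on finitely many samples are continuous in $q$, so both bounds also hold at $q=p$. Hence
$$\mathbb P_p(\tau=\infty)\ge\gamma. \tag{1}$$
The time at which a confidence sequence with coverage $\gamma$ first excludes $p$ also satisfies (1).

### 2.1 Clopper–Pearson confidence sequences

**Limitations of the union bound:** A union bound pays for every time at which a sample path is misleading, although only the first such time matters. We instead apply the randomized Clopper–Pearson test to the law of the paths that are still running.

**Definition 2.2 (Clopper–Pearson sequence).** Fix a *schedule* $\alpha_t,\beta_t\ge0$ with sums $\alpha,\beta$, and put $s_t=1-\sum_{i\le t}(\alpha_i+\beta_i)$. Let $U_t$ be independent uniform variables on $(0,1)$. For each $p$, define recursively
$$F_t(y)=\mathbb P_p(\tau_p\ge t,\ H_t+U_t\le y),$$
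$$a_t(p)=\sup\{y:F_t(y)\le\beta_t\},\qquad b_t(p)=\inf\{y:F_t(y)\ge s_{t-1}-\alpha_t\}.$$
Here $\tau_p$ is the first $t$ at which $H_t+U_t>b_t(p)$ ("above") or $H_t+U_t<a_t(p)$ ("below"). The confidence sequence is $I_t=\{p:\tau_p>t\}$.

The thresholds can be tabulated once per radius. Indeed, the tails $G_t(k)=\mathbb P_p(\tau_p>t,\ H_t\ge k)$ start from $G_0(k)=\mathbf 1\{k\le0\}$ and satisfy
$$G_t(k)=\min\big\{s_t,\ \big(\mathbb E_p\,G_{t-1}(k-X_t)-\alpha_t\big)_+\big\}. \tag{2}$$
Spending the whole budget at one time recovers the randomized interval of Stevens (1950).

**Proposition 2.3.**

1. Each $I_t$ is an interval, possibly empty, and $\mathbb P_p(p\in I_t)=s_t$ for all $p$ and $t$. Each $\tau_p$ gives an $(\alpha,\beta)$-procedure.
2. Suppose $\beta=0$. If a stopping time $\tau$ satisfies $\mathbb P_p(\tau=t)\le\alpha_t$ for all $t$, then
$$\mathbb P_q(\tau_p\le t)\ge\mathbb P_q(\tau\le t)\qquad\text{for all } q>p\text{ and all } t.$$

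The proof is in Appendix B, and Appendix A gives an example. Part 2 covers every one-sided union-bound sequence with the same schedule. It also shows that every one-sided procedure, including those based on betting, is matched or improved by the Clopper–Pearson rule with that procedure's own schedule. What remains is to choose the schedule.

**Related work:** Error spending and repeated confidence intervals are classical (Lan and DeMets, 1983; Jennison and Turnbull, 1989). Gandy (2009) used a non-randomized form of this recursion for Monte Carlo tests. Barriers with a prescribed hitting law go back to Anulova (1980). Optimality results of the same kind as part 2 are due to Beiglböck et al. (2018) and, for group sequential tests, Tarima and Flournoy (2022). Recent Bernoulli confidence sequences still use union bounds over Clopper–Pearson intervals (Voráček, 2024; Kueffner et al., 2026). The feature we need is that one interval-valued sequence spends its entire budget at every $p$.

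### 2.2 Attainable sample complexities

**Intuition:** A likelihood ratio test tuned to a single $q$ has $D\,\mathbb E_q\tau\approx h$ and uses error budget $e^{-h}$ (Wald, 1947). It works about equally well at margins within a factor $1\pm h^{-1/2}$. If distinguishable margins cannot share budget, their costs must obey the analogue of Kraft's inequality for code lengths.

To obtain constants that stay bounded as $p\to1$, we measure the margin by
$$\theta(q)=\sqrt{1-p}-\sqrt{1-q}.$$

**Definition 2.4 (Budget of a curve).** For any function $h:(p,1]\to[1,\infty]$, let
$$K(h)=\int_{\mathbb R}\sup\Big\{\sqrt{h(q)}\,e^{-h(q)}\ :\ |y-\log\theta(q)|<h(q)^{-1/2}\Big\}\,dy,$$
where the supremum is over $q$ and $\sup\emptyset=0$.

**Theorem 2.5.** There are universal constants $C_1,C_2$ such that the following holds for all $p\in[1/2,1)$, $0<\alpha\le1/4$ and $0\le\beta\le1/4$.

1. For every $(\alpha,\beta)$-procedure, the function $h(q)=D(q)\,\mathbb E_q\tau/\gamma$ satisfies $h\ge1$ and $K(h)\le C_1\alpha$.
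2. For every $h\ge1$ with $K(h)\le C_1\alpha$, some $(\alpha,0)$-procedure has $D(q)\,\mathbb E_q\tau\le h(q)+C_2$ for all $q>p$.

The proof is in Appendix C. To also halt when $q<p$, one can run any level-$\beta$ test for that side in parallel, which can only reduce $\tau$. For $\alpha=\beta=0.001$, the factor $\gamma$ separating the two parts is $0.998$.

**Corollary 2.6 (Cost of an unknown margin).** Under the same assumptions, let $0<\theta_0\le\theta_1\le\sqrt{1-p}$ and $\Lambda=\log(\theta_1/\theta_0)$. Let $V$ be the infimum, over $(\alpha,\beta)$-procedures, of $\sup\{D(q)\mathbb E_q\tau:\theta_0\le\theta(q)\le\theta_1\}$. Then $\gamma(h_*-C)\le V\le h_*+C$ for a universal $C$, where
$$h_*=\log\frac1\alpha+\log\Big(1+\Lambda\sqrt{\log\tfrac{1+\Lambda}{\alpha}}\Big).$$

This follows because a curve equal to a constant $h$ on the range, and infinite elsewhere, has budget $(2+\Lambda\sqrt h)e^{-h}$.

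**Related work:** The case $\Lambda=0$ is Wald's bound. For a fixed range and $\alpha\to0$, Pollak (1978) found the term $\frac12\log\log(1/\alpha)$, with finer precision in that limit. Dividing the budget among scales underlies the lower bounds of Farrell (1964) and the gap entropy of Chen and Li (2016), which concerns constant factors. Theorem 2.5 has additive precision for arbitrary curves, uniformly in $p$, $q$ and $\alpha$.

### 2.3 The fastest confidence sequence

**Related work:** Farrell (1964) proved that (1) implies $\limsup_{q\to p}D\,\mathbb E_q\tau/\ell\ge\gamma$, and that equality is attainable. Robbins and Siegmund (1970, 1974) studied mixture tests whose prior density near $p$ is proportional to $1/(\Delta\log(1/\Delta)\,\ell^{1+a})$, with $a>0$. Agrawal and Ramdas (2025) extended iterated-logarithm lower bounds to general hypotheses. To our knowledge, the optimal terms beyond the first were not known.

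**Intuition on the schedule:** The Kolmogorov–Erdős test (Erdős, 1942) permits the boundary
$$\frac{(H_t-pt)^2}{2vt}=\log\log t+c\log\log\log t$$
for every $c>3/2$. This suggests an unending sequence of improvements as $c\downarrow3/2$.

However, a lower boundary keeps more of the budget for the distant future. Let $R(\ell)$ be the budget still unspent at time $\Delta^{-2}$. Well before that time, $\mathbb P_q$ and $\mathbb P_p$ are indistinguishable, so a fraction $\gamma+R$ of the runs pays the full cost. For $R=\gamma\rho\,\ell^{-a}$, this heuristic gives
$$D\,\mathbb E_q\tau/\gamma\approx\ell+\big(a+\tfrac32\big)\log\ell+\rho\,\ell^{1-a}-\log(a\rho)+\text{const}.$$
The best choice is $a=1$ and $\rho=1$. The next theorem shows that no procedure does better.

**Theorem 2.7.** Fix $p\in(0,1)$ and $\gamma\in(0,1)$. For a stopping time $\tau$, define
$$c_\pm=\limsup_{q\to p^\pm}\Big(\frac{D(q)\,\mathbb E_q\tau}{\gamma}-\ell-\frac52\log\ell\Big).$$

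1. Every stopping time satisfying (1) has
$$e^{-c_+}+e^{-c_-}\le\sqrt{\pi/e}.$$
Equality requires $\mathbb P_p(\tau=\infty)=\gamma$ and $\liminf_{t\to\infty}\mathbb P_p(t<\tau<\infty)\log\log t=\gamma$.
2. Let $\rho_+,\rho_-\ge0$ with $\rho_++\rho_-=1$. Take any schedule with sums $\alpha,\beta$ such that, for all large $t$,
$$\alpha_t=\frac{\gamma\rho_+}{t\log t\,(\log\log t)^2},\qquad \beta_t=\frac{\gamma\rho_-}{t\log t\,(\log\log t)^2}.$$
Then the Clopper–Pearson time $\tau_p$ has $e^{-c_\pm}=\rho_\pm\sqrt{\pi/e}$.

Part 1 is proved in Appendix D and part 2 in Appendix E. The choice $\rho_\pm=1/2$ gives the formula in the abstract. For one-sided certification, $\beta=\rho_-=0$ and the constant is $\frac12\log(e/\pi)$. The schedule does not involve $p$, so one confidence sequence is optimal for all radii. The upper limit in the definition of $c_\pm$ is needed, because Theorem 2.5 allows a procedure to be faster along a sparse sequence of margins.

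**Remark 2.8.** The expansion contains no $\log(1/\alpha)$ term. Accordingly, it describes very small margins, with $\ell$ at least of order $1/\alpha$. Theorem 2.5 covers the other margins. The beginning of the schedule is arbitrary, so any finite schedule that leaves some budget on each side can be completed to an asymptotically optimal one.

**Remark 2.9.** Theorem 2.7 also holds for the mean of any one-parameter natural exponential family at an interior parameter, including the Gaussian family. Appendix F gives the necessary changes.

## 3 Conclusion

Sequential certification has an exact Clopper–Pearson solution for each one-sided schedule. A Kraft-type inequality describes the attainable costs. For small margins there is a fastest procedure, which keeps a budget of about $\gamma/\log\log t$ in reserve at time $t$. Exact coverage is necessary for this optimality.

The results are theoretical. We have not optimized the constants in Theorem 2.5, and we do not claim that the expansion in Theorem 2.7 is visible at practical sample sizes.

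## A Deferred example

Take $p=1/2$, $\alpha_1=\alpha_2=1/8$ and $\beta=0$. At time $1$, both the union bound and our rule halt with probability $1/4$ if $H_1=1$.

At time $2$, an independently randomized Clopper–Pearson test halts with probability $1/2$ if $H_2=2$. The running paths with $H_2=2$ have $\mathbb P_p$-mass only $3/16$, so our rule halts on them with probability $2/3$. When $q=1$, the probability of certifying within two samples rises from $5/8$ to $3/4$.

## B Proof of Proposition 2.3

*Part 1.* The function $F_t$ is continuous. Step $t$ therefore removes exactly the top mass $\alpha_t$ and the bottom mass $\beta_t$, ordered by $H_t+U_t$. This proves $\mathbb P_p(\tau_p>t)=s_t$. It also proves (2), since $\{H_t\ge k\}=\{H_t+U_t\ge k\}$ for integers $k$.

Put $\hat G_t(k)=pG_{t-1}(k-1)+(1-p)G_{t-1}(k)$. The tails are non-increasing in $k$, so induction in (2) shows that $\hat G_t(k)$ and $G_t(k)$ are non-decreasing in $p$. The function $s_{t-1}-F_t$ is the linear interpolation of $\hat G_t$. Hence $a_t(p)$ and $b_t(p)$ are non-decreasing in $p$, and $I_t$ is an intersection of intervals.

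For $q<p$, couple the samples monotonically and use the same $U_t$. If the $q$-path exits above at time $t$, the $p$-path cannot exit below before $t$, and it exits above by time $t$. Thus $\mathbb P_q(\text{above})\le\mathbb P_p(\text{above})=\alpha$. The other side is symmetric.

*Part 2.* Let $G'_t(k)=\mathbb P_p(\tau>t,H_t\ge k)$. At most mass $\alpha_t$ halts at time $t$, so $G'_t(k)\ge(\mathbb E_pG'_{t-1}(k-X_t)-\alpha_t)_+$. By (2) and induction, $G'_t\ge G_t$.

Let $L(k)=(q/p)^k((1-q)/(1-p))^{t-k}$ for $0\le k\le t$, and $L(-1)=0$. Summation by parts gives
$$\mathbb P_q(\tau>t)=\sum_{k=0}^t\big(L(k)-L(k-1)\big)G'_t(k).$$
The same identity holds for $\tau_p$ and $G_t$. Since $L$ is non-decreasing, the claim follows. ∎

## C Proof of Theorem 2.5

**Standard identities:** Let $Z_t$ be the log-likelihood ratio of $q$ against $p$, and let $W_t=H_t-qt$. If $\mathbb E_q\tau<\infty$, Wald's identities state
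$$\mathbb E_qZ_\tau=D\,\mathbb E_q\tau,\qquad \mathbb E_qW_\tau=0,\qquad \mathbb E_qW_\tau^2=q(1-q)\mathbb E_q\tau .$$
Let the event $A\subseteq\{\tau<\infty\}$ and the variable $g>0$ be determined at time $\tau$, and let $w=\mathbb P_q(A)>0$. A change of measure and Jensen's inequality give
$$\mathbb E_p[g;A]\ge w\exp\mathbb E_q[\log g-Z_\tau\mid A]. \tag{3}$$
Taking $g=1$,
$$\mathbb E_q[Z_\tau;A]\ge w\log\frac{w}{\mathbb P_p(A)}\ge\max\{w\log w,\ w-\mathbb P_p(A)\}. \tag{4}$$
For $1/2\le a<b\le1$ and $d=\sqrt{1-a}-\sqrt{1-b}$, the Hellinger lower bound and the $\chi^2$ upper bound on KL give
$$d^2\le\mathrm{KL}(b\|a)\le\chi^2(b\|a)=\frac{(b-a)^2}{a(1-a)}\le8d^2. \tag{5}$$

**A Vitali selection:** Given $h\ge1$, let $J(q)$ be the open interval with centre $\log\theta(q)$ and radius $r(q)=h(q)^{-1/2}$. For $k=1,2,\dots$ in turn, select a maximal family of intervals with $h(q)\in[k,k+1)$ that are disjoint from each other and from those already selected. Call the selected points $q_i$, and write $h_i,\theta_i,r_i$ for their values.

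If $h(q)<\infty$, then $J(q)$ meets some $J(q_i)$ with $h_i\le h(q)+1$. For this $i$ we have $r(q)\le\sqrt2r_i$, so
$$|\log\theta(q)-\log\theta_i|\le3r_i. \tag{6}$$
Moreover, $J(q)$ lies in the fourfold dilate of $J(q_i)$, and $\sqrt{h(q)}e^{-h(q)}\le e\sqrt{h_i}e^{-h_i}$. Together with disjointness, this gives
$$2\sum_ie^{-h_i}\le K(h)\le8e\sum_ie^{-h_i}. \tag{7}$$
Note also that increasing $h$ pointwise cannot increase $K(h)$.

**Proof of part 1.**

*Step 1: reduction to $\beta=0$.* Restart the procedure on fresh samples whenever it declares "below". The new procedure halts under $\mathbb P_p$ with probability at most $\alpha'=\alpha/(1-\beta)\le1/3$. For $q>p$, its expected duration is at most $\mathbb E_q\tau/(1-\beta)$. Since $(1-\beta)(1-\alpha')=\gamma$, we may assume
$$\mathbb P_p(\tau<\infty)\le\alpha\le1/3,\qquad \gamma=1-\alpha.$$
By (4), $h\ge\log3>1$. By (7), it remains to prove $\sum_ie^{-h_i}\lesssim\alpha$.

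*Step 2: points with substantial spending at their time scale.* Define
$$m(q)=\mathbb E_p\min\{D(q)\tau,\ 1/(D(q)\tau)\}.$$
The intervals $J(q_i)$ are disjoint and have radii at most $1$, and $\theta_i^2\le D(q_i)\le8\theta_i^2$. Hence, for every finite value of $\tau$,
$$\sum_ir_i\min\Big\{D(q_i)\tau,\frac1{D(q_i)\tau}\Big\}\lesssim\int_{\mathbb R}\min\{e^{2y}\tau,e^{-2y}/\tau\}\,dy=1.$$
Therefore $\sum_ir_im(q_i)\lesssim\alpha$. If $m(q_i)>10^{-4}e^{-h_i/2}$, then $e^{-h_i}\lesssim r_im(q_i)$. These points contribute $\lesssim\alpha$ to the sum.

*Step 3: at the remaining points, the procedure rarely halts early.* Fix a selected $q$ with $m(q)\le10^{-4}e^{-h/2}$, and set $u=10^{-2}e^{-h/4}$. Pinsker's inequality gives
$$\mathbb P_q(D\tau\le u)\le\alpha+0.1e^{-h/8}.$$
Also $\mathbb P_p(u<D\tau\le h/64)\le m(q)/u\le10^{-2}e^{-h/4}$. By (5), the likelihood ratio at time $\lfloor h/(64D)\rfloor$ has second moment at most $e^{h/8}$ under $\mathbb P_p$. By Cauchy–Schwarz, the same event has $\mathbb P_q$-probability at most $0.1e^{-h/16}$.

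Consequently $A=\{h/64<D\tau<\infty\}$ satisfies
$$w=\mathbb P_q(A)\ge\gamma-0.2e^{-h/16}\ge0.4.$$
Applying (4) to the event $\{D\tau\le h/64\}$ gives
$$\mathbb E_q[Z_\tau\mid A]\le(\gamma h+1)/w\le h+C.$$

*Step 4: the remaining points cannot share budget.* Put $n=h/\theta^2$, so that $\mathbb E_q\tau\le n$, and $\tau>n/512$ on $A$. Let
$$g=\exp\Big(-\frac\tau n-\sqrt n\,\Big|\sqrt{1-H_\tau/\tau}-\sqrt{1-q}\Big|\Big).$$
For $q<1$, the second term in the exponent is at most $512|W_\tau|/\sqrt{n(1-q)}$ in absolute value on $A$. For $q=1$, it vanishes $\mathbb P_q$-almost surely. Wald's identities thus give $\mathbb E_q[-\log g\mid A]\lesssim1$, and (3) yields
$$e^{-h}\lesssim\mathbb E_p[g;A]. \tag{8}$$

The intervals $(\theta_i,\theta_i+n_i^{-1/2})$ are disjoint, since their logarithms lie in $J(q_i)$. So the points $\theta_i$ with $n_i\in[2^j,2^{j+1})$ are $2^{-(j+1)/2}$-separated. Summing a geometric series within each such class, we obtain for every outcome
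$$\sum_ig_i\mathbf 1_{A_i}\lesssim\mathbf 1\{\tau<\infty\}\sum_{j:\,2^j<512\tau}e^{-\tau/2^{j+1}}\lesssim\mathbf 1\{\tau<\infty\}.$$
Summing (8) over the remaining points completes the proof. We may take $C_1\ge1$.

**Proof of part 2.** Replace $h$ by $h+600$ and make the Vitali selection. Define $\tilde q_i>p$ by $\theta(\tilde q_i)=\theta_ie^{-3r_i}$. Declare "above" as soon as, for some $i$, the log-likelihood ratio of $\tilde q_i$ against $p$ reaches $h_i+\log C_1$.

For $q\le p$ these likelihood ratios are supermartingales. By Ville's inequality and (7), the error probability is at most $\sum_ie^{-h_i}/C_1\le\alpha$.

For $q>p$ with $h(q)<\infty$, take $i$ as in (6). Then $q\ge\tilde q_i$ and $\theta(q)-\theta(\tilde q_i)\le6r_i\theta(q)$. By (5), the $i$-th log-likelihood ratio has drift
$$D(q)-\mathrm{KL}(q\|\tilde q_i)\ge D(q)(1-288/h_i).$$
Its increments are at most $\log2$. Wald's identity therefore gives
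$$D(q)\mathbb E_q\tau\le\frac{h_i+\log(2C_1)}{1-288/h_i}\le h_i+576+2\log(2C_1).$$
Since $h_i\le h(q)+1$, the claim follows. ∎

## D Proof of Theorem 2.7, part 1

In the remaining appendices, constants may depend on $p$ and on the procedure. We use $D=(1+O(\Delta))\Delta^2/(2v)$. We also use the maximal form of Hoeffding's inequality, which holds because sample means form a reverse martingale:
$$\mathbb P_q\Big(\sup_{t\ge n}|H_t/t-q|\ge\eta\Big)\le2e^{-cn\eta^2}. \tag{9}$$
Put $x=\log(1/\Delta)=e^\ell$, $\varepsilon=\ell^{-1/3}$, and
$$t_0=\lfloor\Delta^{-2}/x\rfloor,\qquad t_1=\lfloor(1-\varepsilon)\ell/D\rfloor,\qquad t_2=\lceil x\Delta^{-2}\rceil .$$
For small $\Delta$ we have $t_0<\Delta^{-2}<t_1<t_2$. Define
$$\gamma_0=\mathbb P_p(\tau=\infty),\qquad R(\ell)=\mathbb P_p(\Delta^{-2}<\tau<\infty).$$
The function $R$ is non-increasing and tends to zero. Call $\ell$ *regular* if $\mathbb P_p(t_0<\tau\le t_2)\le\ell^2e^{-\ell}$.

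*Step 1: most scales are regular.* For a fixed value of $\tau$, the set of $x\in[X,2X]$ with $t_0<\tau\le t_2$ has length $O(\log X)$. By Fubini's theorem and Markov's inequality, the irregular $x\in[X,2X]$ have measure $O(X/\log X)$. Since $d\ell=dx/x$, the irregular $\ell\in[L,L+1]$ have measure $O(1/L)$.

*Step 2: halting probabilities.* As $\ell\to\infty$ through regular values,
$$\mathbb P_q(\tau>t_0)=\gamma_0+R(\ell)+o(1/\ell),\qquad \mathbb P_q(t_0<\tau\le t_1)=o(1/\ell). \tag{10}$$
The first statement follows from regularity and Pinsker's inequality, since $Dt_0=O(e^{-\ell})$. For the second, split according to whether $Z_{t_1}\le(1-\varepsilon/2)\ell$. On this event, change the measure. On its complement, $Z_{t_1}$ exceeds its mean by $\varepsilon\ell/2$, which requires a deviation of the sample mean of order $\varepsilon\Delta$. By (9),
$$\mathbb P_q(t_0<\tau\le t_1)\le\ell^2e^{-\varepsilon\ell/2}+2e^{-c\varepsilon^2\ell}=o(1/\ell).$$

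*Step 3: the budget needed by one margin.* There is nothing to prove if $c_+=c_-=\infty$. On each side with $c_\pm<\infty$, fix a real $\bar c_\pm>c_\pm$, and discard any other side. Take $q$ on a retained side with $\ell$ large and regular. Then
$$D\,\mathbb E_q\tau\le\gamma M,\qquad M=\ell+\tfrac52\log\ell+\bar c_\pm .$$
By (10), $D\,\mathbb E_q\tau\ge(\gamma_0-o(1))\ell$. Hence $\gamma_0=\gamma$.

Define
$$A_q=\{t_1<\tau<\infty,\ |H_\tau/\tau-q|\le\varepsilon\Delta\}.$$
By (9) and (10), $w=\mathbb P_q(A_q)=\gamma+R+o(1/\ell)$. The complement of $A_q$ consists of $\{\tau\le t_0\}$, whose probabilities under $p$ and $q$ differ by $o(1)$, and an event of $\mathbb P_q$-probability $o(1)$. Applying (4) to each gives $\mathbb E_q[Z_\tau;A_q^c]\ge-o(1)$. Since $M\ge\ell$ for large $\ell$,
$$\mathbb E_q[Z_\tau\mid A_q]\le\frac{\gamma M}{\gamma+R}+o(1)\le M-\frac{R\ell}{\gamma+R}+o(1). \tag{11}$$

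We localize with a Gaussian kernel, in the spirit of the coding lower bounds of Rissanen (1984):
$$g_q=\frac1\Delta\sqrt{\frac\ell\pi}\exp\Big(-\frac{\ell\,(H_\tau/\tau-q)^2}{\Delta^2}\Big).$$
We have $\mathbb E_q\tau\le(\gamma+o(1))t_1$ and $t_1\sim2v\ell/\Delta^2$. Wald's second identity gives
$$\mathbb E_q\Big[\frac{\ell(H_\tau/\tau-q)^2}{\Delta^2}\,\Big|\,A_q\Big]\le\frac{\ell\,q(1-q)\,\mathbb E_q\tau}{\Delta^2t_1^2w}\le\frac12+o(1).$$
Write $\rho(\ell)=\ell R(\ell)/\gamma$. Combining the last bound with (3) and (11),
$$\mathbb E_p[g_q;A_q]\ge(1-o(1))\frac{\gamma e^{-\bar c_\pm}}{\sqrt{\pi e}}\cdot\frac{e^{-\ell}}{\Delta\,\ell^2}\cdot e^{(1-o(1))\rho(\ell)}. \tag{12}$$

*Step 4: adding the budgets.* Integrate over all retained $q$ with regular $\ell\ge L$, and let $L\to\infty$. Fix an outcome. Every $q$ for which this outcome lies in $A_q$ satisfies $\Delta=(1+o(1))|H_\tau/\tau-p|$, uniformly. So $\Delta$ and $\ell$ are constant among these $q$ up to factors $1+o(1)$, and the Gaussian integral gives
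$$\int g_q\mathbf 1_{A_q}\,dq\le1+o(1).$$
All these events $A_q$ lie in the event that defines $R(L)$. Since $|dq|=\Delta e^\ell d\ell$, integrating (12) yields
$$\frac{\rho(L)}L\ge(1-o(1))\,\kappa\int_{\ell\ge L,\ \text{regular}}e^{(1-o(1))\rho(\ell)}\frac{d\ell}{\ell^2},\qquad \kappa=\frac{\sum_\pm e^{-\bar c_\pm}}{\sqrt{\pi e}}. \tag{13}$$

*Step 5: solving the inequality.* By monotonicity of $R$, we have $\rho(\ell)\ge\rho(2L)/2$ on $[L,2L]$. Step 1 and (13) then give $\rho(L)\ge(\kappa/3)e^{\rho(2L)/3}$ for large $L$. Thus $\rho(2L)\le\rho(L)/2+O(1)$, and $\rho_*=\liminf_{L\to\infty}\rho(L)$ is finite.

Multiply (13) by $L$ and take the lower limit, using Step 1 again. We obtain $\rho_*\ge\kappa e^{\rho_*}$, so
$$\kappa\le\rho_*e^{-\rho_*}\le1/e.$$
Letting $\bar c_\pm\downarrow c_\pm$ proves the inequality of the theorem. Equality forces $\rho_*=1$. This is the stated condition on the unspent budget, because $\log\log\Delta^{-2}=\ell+\log2$. ∎

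## E Proof of Theorem 2.7, part 2

By part 1, it suffices to prove $c_\pm\le\frac12\log(e/\pi)-\log\rho_\pm$. By symmetry we treat $q>p$, and we may assume $\rho_+>0$. Write $\tau=\tau_p$, $S_t=H_t-pt$, and
$$B(t)=\log\log t+\tfrac52\log\log\log t-\log(2\rho_+\sqrt\pi).$$
This is the boundary suggested by the tangent approximation for Brownian first passage (Lerche, 1986). We prove the bound we need directly from (2).

**Lemma E.1.** There is a deterministic sequence $e_t\to0$ such that, for large $t$, almost surely on $\{\tau>t\}$,
$$(S_t)_+^2/(2vt)\le B(t)+e_t.$$

*Proof.* Fix $\delta>0$, and let $\varphi$ be the standard normal density. Define
$$z_t=\sqrt{2B(t)+4\delta},\qquad \lambda_t=\frac{z_t}{\sqrt{vt}},\qquad N_t=e^\delta\gamma\,\frac{\varphi(z_t)}{z_t}.$$
Substituting the definitions of $B$ and $\alpha_t$ gives
$$N_t\,\frac{z_t^2}{2t}=(e^{-\delta}+o(1))\,\alpha_t. \tag{14}$$
Let $\Psi(y)=e^y-1-y$ for $y\ge0$, and $\Psi(y)=0$ for $y<0$. Choose $y_0>0$ such that $\Psi(y)\ge e^{y-\delta/2}$ for $y\ge y_0$. For a constant $C_0\ge0$, set
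$$y_t(k)=\lambda_t\big(pt+z_t\sqrt{vt}+C_0-k\big).$$
We prove by induction on $t\ge t_*$ that
$$G_t(k)\le N_t\Psi(y_t(k))\qquad\text{whenever } y_t(k)\le y_0+1. \tag{15}$$
The estimates below are uniform in $C_0$, so we first choose $t_*$ large. Since $G_{t_*}(k)=0$ for all large $k$, a large enough $C_0$ then gives the base case. For the inductive step, write $y=y_t(k)$.

*Case $y_0\le y\le y_0+1$.* Let $m=\lfloor t^{1/3}\rfloor$. Since $S_m\le m$, independence of the later samples gives
$$G_t(k)\le s_m\,\mathbb P_p\big(S_t-S_m\ge(z_t-y/z_t)\sqrt{vt}-m\big).$$
By the Berry–Esseen theorem and the Gaussian tail asymptotics, the right side is $(\gamma+o(1))e^y\varphi(z_t)/z_t$. The errors, of order $t^{-1/6}$, are negligible because $\varphi(z_t)/z_t\ge(\log t)^{-2}$ for large $t$. The choice of $y_0$ gives (15).

*Case $-1\le y<y_0$.* Both $\lambda_{t-1}/\lambda_t$ and $N_{t-1}/N_t$ are $1+O(1/t)$. Also
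$$z_t\sqrt{vt}-z_{t-1}\sqrt{v(t-1)}=(1+o(1))\frac{z_t}2\sqrt{v/t}.$$
Since $z_t\to\infty$, we can write $y_{t-1}(k-X_t)=y+\xi$, where
$$|\xi|=o(1),\qquad \mathbb E_p\xi=-(1+o(1))\frac{z_t^2}{2t},\qquad \mathbb E_p\xi^2=(1+o(1))\frac{z_t^2}t.$$
The derivative $\Psi'$ is locally Lipschitz, and $\Psi''\le1+\Psi'$ almost everywhere. Taylor's formula therefore gives
$$\mathbb E_p\Psi(y+\xi)\le\Psi(y)+\Psi'(y)\mathbb E_p\xi+\tfrac12(1+\Psi'(y)+o(1))\mathbb E_p\xi^2=\Psi(y)+(1+o(1))\frac{z_t^2}{2t}.$$
The induction hypothesis applies because $y+\xi\le y_0+1$. Together with (14), it yields $\mathbb E_pG_{t-1}(k-X_t)\le N_t\Psi(y)+\alpha_t$. Now (2) gives (15).

*Case $y<-1$.* Here $y_{t-1}(k-X_t)<0$. So $G_{t-1}(k-X_t)=0$, and hence $G_t(k)=0$.

By (15), $S_t<z_t\sqrt{vt}+C_0$ on $\{\tau>t\}$, almost surely under $\mathbb P_p$ and therefore under every $\mathbb P_q$. Since $\delta$ was arbitrary, the lemma follows. ∎

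We now bound the expected sample size, using the notation of Appendix D.

*Step 1: location of $\tau$.* For our schedule, every large $\ell$ is regular and $R(\ell)=(\gamma+o(1))/\ell$. By (10),
$$\mathbb P_q(\tau>t_0)=\gamma\Big(1+\frac{1+o(1)}\ell\Big),\qquad \mathbb P_q(t_0<\tau\le t_1)\to0. \tag{16}$$
Let $n=\lceil2v\ell/\Delta^2\rceil$ and fix $\eta>0$. By Lemma E.1, survival beyond $t=\lfloor(1+\eta)n\rfloor$ requires $S_t\le(\sqrt{1+\eta}+o(1))\Delta n$. The mean of $S_t$ is $(1+\eta+o(1))\Delta n$, and its standard deviation is $o(\Delta n)$. Since also $t_1\sim n$,
$$\mathbb P_q(\tau>t_0,\ |\tau/n-1|>\eta)\to0. \tag{17}$$
For $t\ge t_2$, survival requires $S_t\le\Delta t/2$. So (9) gives
$$\mathbb P_q(\tau>t)\le2e^{-c\Delta^2t}\qquad(t\ge t_2). \tag{18}$$
In particular, $\mathbb E_q\tau=O(t_2)$.

*Step 2: an identity for the cost.* Define
$$Y_t=\frac{\Delta S_t}v-\frac{\Delta^2t}{2v}=\frac{S_t^2-W_t^2}{2vt}.$$
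Wald's identity gives $\mathbb E_qY_\tau=\Delta^2\mathbb E_q\tau/(2v)$. The event $\{\tau\le t_0\}$ contributes at most $(\Delta/v)(\Delta t_0+\sqrt{t_0})=o(1)$ to this expectation.

On $\{\tau>t_0\}$, put $\tau'=\tau-1$. Then $Y_\tau\le Y_{\tau'}+O(\Delta)$, and $Y_{\tau'}\le0$ if $S_{\tau'}<0$. Lemma E.1 at time $\tau'$ gives
$$Y_\tau\le B(\tau')+o(1)-\mathbf 1\{S_{\tau'}\ge0\}\frac{W_{\tau'}^2}{2v\tau'}. \tag{19}$$

*Step 3: the two terms.* Uniformly for $t_0\le t\le t_2$,
$$B(t)=\ell+\tfrac52\log\ell-\log(\rho_+\sqrt\pi)+o(1).$$
For $t\ge t_2$ we have $B(t)\le\Delta^2t$, so these times contribute $o(1)$ by (18). Using (16),
$$\mathbb E_q[B(\tau');\tau>t_0]\le\gamma\big(\ell+\tfrac52\log\ell-\log(\rho_+\sqrt\pi)+1\big)+o(1). \tag{20}$$

By (17) and Kolmogorov's maximal inequality,
$$\mathbf 1\{\tau>t_0\}\Big(\frac{W_{\tau'}}{\sqrt{v\tau'}}-\frac{W_n-W_{t_0}}{\sqrt{vn}}\Big)\to0$$
in probability. The second fraction is independent of $\{\tau>t_0\}$ and converges in law to a standard normal variable. Also $\mathbb P_q(\tau>t_0,S_{\tau'}<0)\to0$, because $\Delta\sqrt n\to\infty$. Fatou's lemma gives
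$$\liminf_{q\downarrow p}\ \mathbb E_q\Big[\frac{W_{\tau'}^2}{2v\tau'};\ \tau>t_0,\ S_{\tau'}\ge0\Big]\ge\frac\gamma2. \tag{21}$$

Combining (19), (20) and (21),
$$\frac{\Delta^2}{2v}\mathbb E_q\tau\le\gamma\Big(\ell+\frac52\log\ell+\frac12\log\frac e\pi-\log\rho_+\Big)+o(1).$$
Replacing $\Delta^2/(2v)$ by $D$ changes the left side by $O(\Delta\ell)=o(1)$. ∎

## F Proof of Remark 2.9

Parametrize the family by its mean, and let $v$ be the variance at $p$. In Definition 2.2, remove the top mass $\alpha_t$ and the bottom mass $\beta_t$ in the lexicographic order of $(H_t,U_t)$. Then (2) holds for real $k$. The family is stochastically increasing, so the coupling in Appendix B still gives the error bounds.

Near $p$, the variance is $v+O(\Delta)$ and $D=(1+O(\Delta))\Delta^2/(2v)$. Also $Z_t-Dt$ equals $W_t$ times a factor of order $\Delta$. Appendices D and E use the boundedness of the samples in only three places.

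1. **Inequality (9).** It is used only with $\eta=O(\Delta)$. In that range it follows from the local bound $\mathbb E_qe^{\lambda(X_1-q)}\le e^{C\lambda^2}$, valid for small $|\lambda|$.
2. **Lemma E.1.** Discard the events $S_m>m$ and $|X_t-p|>t^{1/4}$. Their probabilities are $O(e^{-ct^{1/4}})=o(\alpha_t)$, and the first two moments of $\xi$ change by $o(1/t)$. The slack in the first case, the slack in (14), and the subtraction of $\alpha_t$ in (2) absorb these errors in the three cases respectively. The base case holds because $\alpha_{t_*}>0$ makes $G_{t_*}(k)$ vanish for large $k$.
3. **The last increment in (19).** By Wald's identity, $\mathbb E_q|X_\tau-p|^4\le\mathbb E_q\sum_{t\le\tau}|X_t-p|^4=O(t_2)$. Hence $\Delta\,\mathbb E_q|X_\tau-p|=o(1)$, which is all that is needed.

Every other step is unchanged. ∎
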